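# Greed Without Incoherence: Sparse Approximation by Decaying Exponentials with Polylogarithmic Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract—** This article gives a greedy approximation algorithm for the sparse problem over an arbitrary finite dictionary of decaying complex exponentials in ℓ². The atoms may be almost parallel, and the signal need not be sparse. For a signal of length d, the algorithm comes within a factor 1+ε of the best m-term error, plus 2^(−b) times the norm of the signal. It uses O(m(L² + L/ε + log b)) atoms of the given dictionary, where L = 1 + log(md/ε). This count depends on neither the size nor the coherence of the dictionary. A second version has no additive error and accepts every signal in ℓ². Its overhead is polylogarithmic in the total decay time of the atoms and doubly logarithmic in 1/(1−μ), where μ is the coherence. Some overhead is necessary: with only m atoms, even an exponential approximation factor is NP-hard to attain. The analysis rests on a submodularity property of Hankel determinants and on an inequality that bounds the joint contribution of any set of atoms by their separate correlations with shifts of the signal.

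**Index Terms—** Approximation algorithms, coherent dictionaries, exponential sums, Hankel matrices, Orthogonal Matching Pursuit, submodularity.

## I. INTRODUCTION

Many signals are built from modes that ring and fade. The response of a linear circuit is one example, and the output of a magnetic resonance experiment is another. Often one has a long list of admissible frequencies and decay rates, and one wants to explain the data with a few of them. This is a sparse approximation problem whose atoms are the sequences

$$\varphi_\lambda=\sqrt{1-|\lambda|^2}\;(1,\bar\lambda,\bar\lambda^2,\dots),\qquad |\lambda|<1. \tag{1}$$

We call λ the *node* of the atom. Any set of N distinct nodes defines an *exponential dictionary*.

Tropp [1] asked how to compute a provably near-optimal sparse approximation of an arbitrary signal over a given class of dictionaries. He answered the question for quasi-incoherent dictionaries. If σ_m(s) denotes the best m-term error, then m steps of Orthogonal Matching Pursuit (OMP) achieve error √(1+6m) σ_m(s) whenever the cumulative coherence satisfies μ₁(m) ≤ 1/3. Later work sharpened the conclusion and weakened the hypothesis. The general guarantees still require small sets of atoms to be reasonably well conditioned.

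Exponential dictionaries violate this requirement badly. Two atoms can be arbitrarily close, and m atoms can have a condition number exponential in m. An optimal approximant may use enormous coefficients that almost cancel, so that none of its atoms correlates with the signal. We are led to the following question.

> Can a greedy algorithm compete with the best m atoms of every exponential dictionary, however badly conditioned those atoms are?

It can, at the price of a polylogarithmic factor in the number of terms. The algorithm, which we call *Hankel Pursuit*, adds one atom at a time. It differs from OMP in how it scores the candidates. Throughout, ε ∈ (0,1], implied constants are absolute, and running times count exact arithmetic operations.

**Theorem A:** *Fix any exponential dictionary of N atoms. Let s ∈ ℓ² vanish after its first d samples, let m ≥ 1 and b ≥ 2, and put L = 1 + log(md/ε). In time polynomial in N, d, b and 1/ε, one can compute a linear combination a of*

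$$O\big(m\,(L^2+L/\varepsilon+\log b)\big)$$

*atoms of the dictionary such that*

$$\|s-a\|\le(1+\varepsilon)\,\sigma_m(s)+2^{-b}\|s\|.$$

Theorem A is Corollary 4.3 below. It places no condition on the nodes or on the coefficients of the optimal approximant. The additive term can be made as small as 2^(−d)‖s‖ without changing the order of the bound.

The additive term can be removed if we accept a weak dependence on the dictionary. Let μ be the coherence, that is, the largest absolute inner product between distinct atoms. Define the *total decay time* τ to be the sum of (1+|λ|)/(1−|λ|) over all nodes.

**Theorem B:** *Fix any exponential dictionary, and put L = 1 + log τ. Given m and the inner products of an arbitrary signal s ∈ ℓ² with the atoms, one can compute a linear combination a of*

$$O\Big(m\,\Big(L^2+L/\varepsilon+\log\log\frac{16}{1-\mu}\Big)\Big)$$

*atoms such that ‖s − a‖ ≤ (1+ε) σ_m(s). The time is polynomial in N, 1/ε and log(1/(1−μ)).*

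This is Corollary 4.4. The coherence may be as large as 1 − 2^(−N) without affecting the order of the bound. The theorem transfers to any dictionary with the same Gram matrix. For example, among the monomials of degree less than N in L²[0,1], it finds O(m log² N) terms whose error is at most 1.01 times that of the best m terms (Corollary 4.5).

The last result shows that neither the new selection rule nor the extra atoms can simply be dropped.

**Theorem C:** *For every N ≥ 4, there are an exponential dictionary of N atoms and a two-term signal whose residual keeps at least 90% of its norm after N − 2 steps of OMP. Moreover, when the nodes are part of the input, it is NP-hard to find m atoms that achieve error 2^(p(N)) σ_m(s), for any fixed polynomial p.*

Theorem C combines Propositions 5.1 and 5.2.

## II. BACKGROUND

### A. Definitions

The signal space is ℓ², indexed by t ≥ 0. We identify a sequence (f_t) with the function f(z) = Σ f_t z^t in the Hardy space H² of the unit disc. Put c_λ = √(1−|λ|²). Then

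$$\varphi_\lambda(z)=\frac{c_\lambda}{1-\bar\lambda z},\qquad \langle f,\varphi_\lambda\rangle=c_\lambda f(\lambda).$$

The delay S is multiplication by z. Its adjoint S\* deletes the first sample and advances the others.

The set of nodes is Ω. For A ⊂ Ω, let P_A be the orthogonal projector onto the span of the atoms listed in A. Thus

$$\sigma_m(s)=\min_{|A|\le m}\|s-P_As\|.$$

### B. Deflation

The Blaschke product of A is

$$B_A=\prod_{\lambda\in A}b_\lambda,\qquad b_\lambda(z)=\frac{z-\lambda}{1-\bar\lambda z}.$$

A direct calculation gives

$$1-|b_\lambda(z)|^2=(1-|z|^2)\,|\varphi_\lambda(z)|^2. \tag{2}$$

Let M_A denote multiplication by B_A. Since |B_A| = 1 on the unit circle, M_A is an isometry. Its range consists of the functions that vanish on A, so M_A M_A\* = I − P_A.

The *deflation* of f by A is f^A = M_A\* f. We write f^λ when A = {λ}. We will use the following facts.

- The norm ‖f^A‖ equals the approximation error ‖f − P_A f‖.
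- If A and R are disjoint, then (f^A)^R = f^(A∪R).
- Deflation is a norm-convergent power series in S\*, so it commutes with S\*.
- Deflation by A multiplies the atom φ_ν by the complex conjugate of B_A(ν).

The first and third facts imply that, for every k ≥ 0,

$$\|S^{*k}f\|^2-\|S^{*k}f^\lambda\|^2=|\langle f,S^k\varphi_\lambda\rangle|^2. \tag{3}$$

### C. Dictionary Analysis

The *Hankel matrix* of f is H_f = (f_{j+k}), with j, k ≥ 0. Its k-th column is S\*^k f. Define

$$W_f=H_fH_f^*,\qquad \operatorname{tr}W_f=\sum_{k\ge0}\|S^{*k}f\|^2=\sum_{t\ge0}(t+1)|f_t|^2 .$$

Our analysis measures how long signals last, in place of how much atoms resemble each other. Let X be a subspace of functions analytic on a neighborhood of the closed disc. We say that X has *horizon* τ if

$$S^*X\subset X,\qquad \dim X\le\tau,\qquad \operatorname{tr}W_f\le\tau\|f\|^2\quad\text{for all }f\in X. \tag{4}$$

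Such a subspace is invariant under deflation. For f ∈ X, the columns of H_f lie in X, so W_f has rank at most τ.

The signals of length d have horizon τ for every τ ≥ d. Here is the other example we need.

**Lemma 2.1:** *The span of the atoms listed in A has horizon*

$$\tau_A=\sum_{\lambda\in A}\frac{1+|\lambda|}{1-|\lambda|}.$$

*Proof:* The atoms are eigenvectors of S\*, and |A| ≤ τ_A. By (3) and Bessel's inequality on the circle,

$$\operatorname{tr}W_f-\operatorname{tr}W_{f^\lambda}=\sum_{k\ge0}|\langle f,z^k\varphi_\lambda\rangle|^2\le\max_{|z|=1}|\varphi_\lambda(z)|^2\,\|f\|^2=\frac{1+|\lambda|}{1-|\lambda|}\|f\|^2 .$$

Deflate f by each node of A in turn. The norm never increases, and the final signal is zero. Summing the displayed bounds proves the claim. ∎

The coherence enters only through the next estimate.

**Lemma 2.2:** *Put κ = (1−μ)^(−N/2). If f = Σ_{λ∈Ω} x_λ φ_λ, then |x_λ| ≤ κ‖f‖ for every λ.*

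*Proof:* Deflating by all nodes other than λ gives ‖f‖ ≥ |x_λ| ∏_{ν≠λ} |b_ν(λ)|. By (2), we have |b_ν(λ)|² = 1 − |⟨φ_ν, φ_λ⟩|² ≥ 1 − μ. ∎

### D. The Algorithm

Hankel Pursuit takes a signal s, a horizon τ ≥ 1, a tolerance η > 0, an accuracy ε and an initial set A, which may be empty. Put L = 1 + log τ. Define

$$F(A)=\log\det\Big(I+\frac{W_{s^A}}{\tau\eta^2}\Big) \tag{5}$$

and

$$\gamma_f(\lambda)=L\,|\langle f,\varphi_\lambda\rangle|^2+\sum_{k\ge1}\frac{|\langle f,S^k\varphi_\lambda\rangle|^2}{k}. \tag{6}$$

1. *Coarse stage.* While F(A) > 2, add a node λ ∈ Ω∖A that minimizes F(A∪{λ}).
2. *Fine stage.* While ‖s^A‖ > (1+ε)η, add a node λ ∈ Ω∖A that maximizes γ_f(λ), where f = s^A.
3. Return P_A s.

The score (6) credits an atom for its correlation with the deflated signal at every delay. For a fixed λ ∈ (0,1), the delayed atoms S^k φ_λ form the dictionary of decaying atoms in [1, Sec. II-D.3]. Here they serve only as probes. They never appear in the approximant.

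Each step is a finite computation. For a signal of length d, the matrix W_f is d × d. The numbers y_k = ⟨f, S^k φ_λ⟩ obey the recursion y_k = c_λ f_k + λ y_{k+1}. A step of the fine stage therefore costs O(Nd), the same as one round of correlations in OMP.

For a signal f = Σ x_ν φ_ν in the span of the dictionary, deflation rescales the coefficients. Summing geometric and logarithmic series gives

$$W_f=\sum_{\nu,\omega}\frac{x_\nu\bar x_\omega}{1-\bar\nu\omega}\,\varphi_\nu\varphi_\omega^*,$$

$$\gamma_f(\lambda)=\sum_{\nu,\omega}x_\nu\bar x_\omega\,\langle\varphi_\nu,\varphi_\lambda\rangle\langle\varphi_\lambda,\varphi_\omega\rangle\,\big(L-\log(1-\bar\nu\omega)\big).$$

Each step then takes time polynomial in N. We count square roots and logarithms as arithmetic operations, and we make no claim about performance in fixed precision.

### E. Related Work

*1) General Dictionaries:* Natarajan [2] bounded the number of greedy steps needed to meet a tolerance. His overhead contains the squared norm of the pseudo-inverse of the dictionary. After [1], Zhang [3] obtained a constant approximation factor from O(m) steps of OMP under a restricted isometry condition. Das and Kempe [4] analyzed greedy selection through approximate submodularity, which they control with sparse eigenvalues. All these bounds deteriorate without limit on exponential dictionaries. Some structure is indispensable. Under a standard complexity assumption, no efficient algorithm achieves polylogarithmic overhead on all dictionaries [5].

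*2) Coherent Dictionaries:* Villemoes [6] treated Haar–Walsh wavelet packets with a number of terms quadratic in m. Elvira, Gribonval, Soussen and Herzet [7] found continuous dictionaries, defined by completely monotone kernels, on which OMP recovers noiseless signals without any separation in one dimension.

*3) Exponential Sums:* When the algorithm may choose its own nodes, the theory of Adamyan, Arov and Krein [8] gives optimal approximants in the Hankel norm. It underlies the numerical methods in [9], [10]. These methods cannot be confined to a prescribed set of nodes. Deflation by Blaschke factors is classical, and Qian and Wang [11] built a greedy algorithm on it. Their selection rule is the first term of (6). To our knowledge, no earlier efficient method competes with σ_m(s) using nearly m atoms from an arbitrary exponential dictionary.

*4) Sources of the Techniques:* Log-determinants are a familiar surrogate for Hankel rank [12], and the gain in (8) below is the logarithm of a regularized Capon spectrum [13]. The counting argument of Section III is the standard one for submodular covering [14]. Coifman and Steinerberger [15] used the decrease of time-weighted energies under Blaschke factorization to study the unwinding series. Our potential Ψ is an energy of that kind. Lemma 4.7 is an instance of Uchiyama's lemma, familiar from proofs of the corona theorem [16]. The reduction in Section V follows the hardness proofs for Reed–Solomon decoding [17], [18]. The new ingredients are Theorems 3.1 and 4.1 and the selection rules built on them.

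## III. REMOVING THE DYNAMIC RANGE

The norm of a signal may exceed its best m-term error by an enormous factor. The coarse stage reduces this factor to O(√τ). The number of steps depends only on the double logarithm of the initial factor.

### A. Diminishing Returns

The squared error does not have diminishing returns, since two atoms can be useless separately and decisive together. The determinant (5) behaves better.

**Theorem 3.1 (Hankel Submodularity):** *Let s lie in a subspace with horizon τ. If A ⊂ A′ and λ ∉ A′, then*

$$F(A)-F(A\cup\{\lambda\})\;\ge\;F(A')-F(A'\cup\{\lambda\})\;\ge\;0 .$$

*Proof:* Deflation commutes with S\*, so H_{f^R} = M_R\* H_f for every set R. A Hankel matrix equals its transpose. Hence H_f\* H_f is the entrywise conjugate of W_f, and

$$\overline{W_{f^R}}=H_f^*M_RM_R^*H_f=H_f^*(I-P_R)H_f\preceq\overline{W_f}. \tag{7}$$

Conjugation preserves the semidefinite order, so W_{f^R} ⪯ W_f.

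Put f = s^A and θ = τη². When R = {λ}, the identity in (7) subtracts the rank-one matrix H_f\* φ_λ φ_λ\* H_f from H_f\* H_f. The determinant formula for a rank-one update gives

$$e^{F(A\cup\{\lambda\})-F(A)}=1-\varphi_\lambda^*H_f(\theta I+H_f^*H_f)^{-1}H_f^*\varphi_\lambda=\varphi_\lambda^*(I+W_f/\theta)^{-1}\varphi_\lambda .$$

Therefore

$$F(A)-F(A\cup\{\lambda\})=-\log\big\langle(I+W_{s^A}/\theta)^{-1}\varphi_\lambda,\varphi_\lambda\big\rangle. \tag{8}$$

The right side is nonnegative. Enlarging A decreases W_{s^A}, which increases the inverse in (8). Thus the right side decreases. ∎

### B. The Length of the Coarse Stage

**Corollary 3.2:** *Let s lie in a subspace with horizon τ, and suppose that σ_m(s) ≤ η. Start the coarse stage from a set A₀, and put Q = ‖s^(A₀)‖/η. The stage ends after at most*

$$1+m\big(L+\log\log(16+Q)\big)$$

*steps, and at that time ‖s^A‖² ≤ 7τη².*

*Proof:* Choose T with |T| ≤ m and ‖s^T‖ ≤ η. For every A, the inequality log det(I+W) ≤ tr W and (4) give

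$$F(A\cup T)\le\|s^{A\cup T}\|^2/\eta^2\le1 .$$

Suppose F(A) > 2. Then T∖A is nonempty. Add its nodes one at a time and apply Theorem 3.1 to obtain

$$F(A)-1\le\sum_{\lambda\in T\setminus A}\big[F(A)-F(A\cup\{\lambda\})\big].$$

Each greedy step therefore multiplies F − 1 by at most 1 − 1/m. A step is taken only while F − 1 > 1, so a nonempty stage has at most 1 + m log F(A₀) steps.

Initially, the matrix W/(τη²) in (5) has rank at most τ and trace at most Q². Thus

$$F(A_0)\le\tau\log(1+Q^2)\le2\tau\log(16+Q),$$

which gives the stated count.

At termination, the inequality det(I+W) ≥ 1 + tr W yields

$$\|s^A\|^2\le\operatorname{tr}W_{s^A}\le(e^2-1)\tau\eta^2\le7\tau\eta^2. \qquad∎$$

## IV. REACHING THE OPTIMAL ERROR

### A. The Delay Inequality

For a well-conditioned set R of atoms, ‖P_R f‖² is at most a constant times the sum of the squared correlations of f with those atoms. This is what lets a greedy algorithm detect a useful set through one of its members. The inequality fails for ill-conditioned sets. For exponentials, the delayed correlations restore it.

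**Theorem 4.1 (Delay Inequality):** *Let R be a finite set of nodes, each satisfying 1 − |λ|² ≥ 1/τ. For every f analytic on a neighborhood of the closed disc,*

$$\|P_Rf\|^2\le12\sum_{\lambda\in R}\gamma_f(\lambda).$$

The constant does not depend on the number of nodes or on their spacing. To see the role of the weights 1/k, let m ≥ 2 nodes coalesce at the origin, and take f = z^(m−1). In the limit, f lies in the span of the atoms while being orthogonal to each of them. Each atom nevertheless scores 1/(m−1), so the total score is about one.

The proof appears in Section IV-D.

### B. Hankel Pursuit as an Approximation Algorithm

**Theorem 4.2:** *Suppose that s lies in a subspace with horizon τ, that every node satisfies 1 − |λ|² ≥ 1/τ, and that σ_m(s) ≤ η. Start Hankel Pursuit from A₀, and put Q = ‖s^(A₀)‖/η. The algorithm reaches error at most (1+ε)η after adding at most*

$$m\big(100L^2+24L/\varepsilon+\log\log(16+Q)\big) \tag{9}$$

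*atoms.*

*Proof:* Corollary 3.2 handles the coarse stage. For the fine stage, introduce the potential

$$\Psi(f)=L\|f\|^2+\sum_{k\ge1}\frac{\|S^{*k}f\|^2}{k}=\sum_{t\ge0}(L+h_t)|f_t|^2,$$

where h₀ = 0 and h_t = 1 + 1/2 + ⋯ + 1/t. By (3),

$$\Psi(f)-\Psi(f^\lambda)=\gamma_f(\lambda). \tag{10}$$

We have h_t ≤ 1 + log(t+1). Apply Jensen's inequality with the weights |f_t|²/‖f‖², and use (4). The result is

$$L\|f\|^2\le\Psi(f)\le2L\|f\|^2. \tag{11}$$

Choose T with |T| ≤ m and ‖s^T‖ ≤ η. At any step of the fine stage, put f = s^A and R = T∖A. Since ‖f^R‖ ≤ η < ‖f‖, the set R is nonempty. Theorem 4.1 gives

$$\|f\|^2-\eta^2\le\|P_Rf\|^2\le12\,m\max_{\lambda\in\Omega\setminus A}\gamma_f(\lambda).$$

By (10), the step lowers Ψ by at least (‖f‖² − η²)/(12m).

First consider the steps taken while ‖f‖² > 2η². By (11), each lowers Ψ by at least Ψ/(48mL). The potential starts at no more than 14Lτη², and it exceeds 2Lη² before each such step. The number of these steps is at most

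$$1+48mL\log(7\tau)\le1+96mL^2 .$$

Afterward, Ψ ≤ 4Lη². Each remaining step has ‖f‖² − η² > 2εη², so it lowers Ψ by at least εη²/(6m). There are at most 24mL/ε such steps.

Adding the three counts gives (9). ∎

Hankel Pursuit does not need to know m. When m is given and η is not, we try a geometric sequence of tolerances. We abandon any run that exceeds (9) or exhausts the dictionary, and we keep the best approximant from the other runs.

**Corollary 4.3:** *Theorem A holds.*

*Proof:* Assume s ≠ 0. Put τ = 2md/ε, and discard the nodes with c_λ² < 1/τ. If f has length d and λ is discarded, then

$$|\langle f,\varphi_\lambda\rangle|^2\le c_\lambda^2\,d\,\|f\|^2\le\frac{\varepsilon}{2m}\|f\|^2 .$$

Deflation preserves the space of signals of length d. Removing the discarded nodes from an optimal set therefore multiplies its squared error by at most (1 − ε/(2m))^(−m) ≤ 1 + ε. So the best m-term error σ′ over the remaining dictionary is at most (1+ε)σ_m(s).

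Start from the empty set. Try η = (1+ε)^(−j)‖s‖ for j = 0, 1, …, ending with the first value that is at most 2^(−b−1)‖s‖. There are O(b/ε) runs, and each has Q ≤ 2^(b+2).

The smallest of these tolerances with η ≥ σ′ satisfies

$$\eta\le\max\{(1+\varepsilon)\sigma',\;2^{-b-1}\|s\|\}.$$

By Theorem 4.2, that run succeeds, with error at most (1+ε)³σ_m(s) + 2^(−b)‖s‖. Replace ε by ε/7. ∎

**Corollary 4.4:** *Theorem B holds.*

*Proof:* Replacing s by P_Ω s subtracts the same nonnegative number from every squared error. It therefore suffices to treat s = Σ x_λ φ_λ. The coefficients follow from the given inner products by solving the Gram system. By Lemma 2.1, the span of the dictionary has horizon τ. Every node also satisfies 1/c_λ² ≤ τ.

Write σ = σ_m(s), and let T be optimal. Apply Lemma 2.2 to s − P_T s to see that |x_λ| ≤ κσ outside T. Let A₀ list the m largest coefficients of s. Then |x_λ| ≤ κσ outside A₀ as well, so u = ‖s^(A₀)‖ satisfies

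$$\sigma\le u\le N\kappa\sigma .$$

If u = 0, we are done. Otherwise, start from A₀ and try each η = (1+ε)^(−j)u with j ≥ 0 and η ≥ u/(Nκ). One of these tolerances lies between σ and (1+ε)σ. Its run achieves error at most (1+ε)²σ. Since Q ≤ Nκ and N ≤ τ,

$$\log\log(16+Q)=O\Big(L+\log\log\frac{16}{1-\mu}\Big).$$

There are O(1 + ε⁻¹ log(Nκ)) runs. Replace ε by ε/3. ∎

### C. Other Realizations of the Dictionary

Theorem B uses only the nodes and the inner products of the signal with the atoms. It therefore applies in any Hilbert space to atoms whose Gram matrix agrees with that of (1), after multiplying the atoms by unimodular constants.

One example consists of the exponentials √(2 Re p) e^(−pt) in L²(0,∞), with Re p > 0. The corresponding node is the conjugate of (p−1)/(p+1). Their Fourier transforms give a second example, namely complex Lorentzian lines with arbitrary centers and widths. The monomials give a third.

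**Corollary 4.5:** *Let N ≥ 2, and let the dictionary be any set of monomials of degree less than N in L²[0,1]. From the inner products of any s ∈ L²[0,1] with these monomials, one can compute a combination of O(m log² N + (m/ε) log N) of them with error at most (1+ε)σ_m(s). The time is polynomial in N and 1/ε.*

*Proof:* The normalized monomials √(2k+1) x^k have inner products √((2j+1)(2k+1))/(j+k+1). So do the atoms with nodes k/(k+1). For these nodes, τ ≤ Σ_{k<N}(2k+1) = N². Moreover,

$$1-\mu^2=\min_{j\ne k}\frac{(j-k)^2}{(j+k+1)^2}\ge\frac1{4N^2}.$$

Apply Theorem B. ∎

We can also treat redundant dictionaries in ℂ^d, provided that the window is long enough for the atoms to decay.

**Corollary 4.6:** *Truncate the atoms of an exponential dictionary to their first d samples. Let τ₁ be the largest value of (1+|λ|)/(1−|λ|), and suppose that b = ⌊d/⌈4mτ₁⌉⌋ is at least 2. Put L = 1 + log(md/ε). For every s ∈ ℂ^d, one can compute in polynomial time a combination of O(m(L² + L/ε)) truncated atoms with error at most*

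$$(1+\varepsilon)\sigma+5\cdot2^{-b}\|s\|,$$

*where σ is the best m-term error over the truncated dictionary.*

*Proof:* Let T be optimal, and put k = ⌈4mτ₁⌉. By Lemma 2.1, every v in the span of the untruncated atoms of T satisfies

$$(k+1)\|S^{*k}v\|^2\le\operatorname{tr}W_v\le m\tau_1\|v\|^2 .$$

Thus S\*^k has norm at most 1/2 on that invariant subspace, and ‖S\*^d v‖ ≤ 2^(−b)‖v‖.

Choose v so that its truncation is the optimal approximant. That truncation has norm at most ‖s‖, so ‖v‖ ≤ 2‖s‖. The signal s, padded with zeros, is therefore within σ + 2^(1−b)‖s‖ of v. Apply Theorem A to the padded signal and truncate the output. ∎

### D. Proof of the Delay Inequality

Let dα be area measure on the unit disc, normalized to have total mass one. We need one estimate from function theory.

**Lemma 4.7:** *Let B be a nonconstant finite Blaschke product, and let h be analytic on a neighborhood of the closed disc. Then*

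$$\int|h|^2\,|B'|^2\,\frac{1-|z|^2}{1-|B|^2}\,d\alpha\le6\|h\|^2 .$$

*Proof:* Define u = Σ_{n≥1} |B|^(2n)/n². Then 0 ≤ u ≤ π²/6, and inside the disc

$$\partial\bar\partial u=\frac{|B'|^2}{1-|B|^2}.$$

The function v = e^u|h|² satisfies

$$\partial\bar\partial v=e^u\big(|h|^2\,\partial\bar\partial u+|h'+h\,\partial u|^2\big)\ge|h|^2\,\partial\bar\partial u .$$

For r < 1, Green's formula gives

$$\int_{|z|<r}\partial\bar\partial v\,\log\frac{r^2}{|z|^2}\,d\alpha=\frac1{2\pi}\int_0^{2\pi}v(re^{i\vartheta})\,d\vartheta-v(0)\le e^{\pi^2/6}\|h\|^2 .$$

Let r increase to 1. To finish, use log(1/|z|²) ≥ 1 − |z|² and e^(π²/6) < 6. ∎

*Proof of Theorem 4.1:* Put B = B_R and g = P_R f = Σ_{λ∈R} y_λ φ_λ. We may assume g ≠ 0. Define

$$h(z)=B(z)\sum_{\lambda\in R}\frac{\bar y_\lambda c_\lambda}{z-\lambda}.$$

The zeros of B cancel the poles, so h is analytic on a neighborhood of the closed disc. On the unit circle, $\bar g=z\,h\,\bar B$. In particular, ‖h‖ = ‖g‖, however large the coefficients y_λ may be.

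The Cauchy–Green formula converts the inner product into an area integral:

$$\|g\|^2=\langle f,g\rangle=\frac1{2\pi i}\oint f\,h\,\bar B\,dz=\int f\,h\,\overline{B'}\,d\alpha .$$

Apply the Cauchy–Schwarz inequality and Lemma 4.7:

$$\|g\|^4\le6\|g\|^2\int|f|^2\,\frac{1-|B|^2}{1-|z|^2}\,d\alpha .$$

Now we can separate the atoms. Since each |b_λ| is at most one, 1 − |B|² ≤ Σ_{λ∈R}(1 − |b_λ|²). Identity (2) then yields

$$\|P_Rf\|^2\le6\sum_{\lambda\in R}\int|f\varphi_\lambda|^2\,d\alpha. \tag{12}$$

It remains to compare each integral with the score. Write

$$f\varphi_\lambda=f(\lambda)\,\varphi_\lambda+b_\lambda\,q,\qquad q(z)=c_\lambda\frac{f(z)-f(\lambda)}{z-\lambda}=\sum_{k\ge1}\langle f,S^k\varphi_\lambda\rangle\,z^{k-1}.$$

The powers of z are orthogonal with respect to dα, and ∫|z|^(2k) dα = 1/(k+1). Hence

$$\int|b_\lambda q|^2\,d\alpha\le\sum_{k\ge1}\frac{|\langle f,S^k\varphi_\lambda\rangle|^2}{k}.$$

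For the other term,

$$\int|\varphi_\lambda|^2\,d\alpha=c_\lambda^2\sum_{k\ge0}\frac{|\lambda|^{2k}}{k+1}\le c_\lambda^2\Big(1+\log\frac1{c_\lambda^2}\Big)\le Lc_\lambda^2 .$$

Recall that c_λ f(λ) = ⟨f, φ_λ⟩. The last two estimates give ∫|fφ_λ|² dα ≤ 2γ_f(λ). Substitute this bound into (12). ∎

## V. LIMITATIONS

### A. Orthogonal Matching Pursuit Fails

**Proposition 5.1:** *For every N ≥ 4, there are an exponential dictionary of N atoms and a unit-norm two-term signal whose residual after N − 2 steps of OMP has norm at least 9/10.*

*Proof:* Put n = N − 2, c = 1/(40n), δ = c² and ρ = √(1−c²). The nodes are ±δ, together with n decoys ρe^(2πij/n). The signal is

$$s(z)=\sqrt{1-\delta^4}\;\frac{z}{1-\delta^2z^2},$$

which is a unit-norm multiple of φ_δ − φ_(−δ).

The formula ⟨f, φ_λ⟩ = c_λ f(λ) gives these bounds on absolute inner products:

| Pair | Bound |
|---|---|
| signal and decoy | between c/2 and 2c |
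| signal and optimal atom | at most 2c² |
| decoy and optimal atom | at most 2c |
| two distinct decoys | at most nc² |

The last line uses |1 − ρ²e^(iϑ)| ≥ 2ρ|sin(ϑ/2)|.

Suppose that OMP has chosen only decoys so far. The off-diagonal row sums of their Gram matrix are at most n²c² < 1/2. Thus every coefficient of the current approximant has modulus at most 4c.

The residual has correlation at least c/2 − 4n²c³ > c/4 with each unused decoy. Its correlation with an optimal atom is at most 2c² + 8nc² ≤ c/4. So OMP selects all n decoys first. The approximant then has norm at most 4nc = 1/10. ∎

### B. Some Overhead Is Necessary

**Proposition 5.2:** *Fix a polynomial p. Given N rational nodes, an integer m and a rational signal s of length m+1, it is NP-hard to find a set A of at most m nodes with ‖s − P_A s‖ ≤ 2^(p(N)) σ_m(s).*

*Proof:* Given distinct positive integers a₁, …, a_N and a positive target w, it is NP-complete to decide whether exactly m of the integers sum to w. Put K = w + Σ a_i. For a rational δ with 0 < δK ≤ 1/2, take the nodes δa_i and the signal

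$$s(z)=z^{m-1}+\delta w\,z^m .$$

For real λ with |λ| ≤ 1/2, we have $b_\lambda(z)=z\,(1+\lambda(z-\bar z)+O(\lambda^2))$ on the unit circle. Suppose that A has n elements and that the corresponding integers sum to w_A. Then, uniformly on the circle,

$$s\,\overline{B_A}=z^{m-n}\big(\bar z+\delta(w-w_A)+\delta w_A\bar z^2\big)+O(\delta^2K^2).$$

The deflation s^A consists of the nonnegative frequencies of this function. Therefore

$$\|s^A\|=\begin{cases}\delta\,|w-w_A|+O(\delta^2K^2),&n=m,\\[2pt] 1+O(\delta K),&n<m.\end{cases}$$

We may assume that p(N) is a nonnegative integer. Choose δ = 2^(−p(N))/(CK²), where C is a large absolute integer constant. Every set that fails to solve the subset-sum instance has error at least δ/2. If a solution exists, then 2^(p(N)) σ_m(s) < δ/2, so any set meeting the required bound is a solution. The construction has polynomial size. ∎

**Remark 5.3:** Proposition 5.2 rules out exactly m atoms. It does not show that logarithmic overhead is necessary, and we do not know whether O(m) atoms suffice for fixed ε. Our results also do not cover undamped sinusoids on a finite window. In that setting, projection is no longer described by a Blaschke product, and the proofs of Theorems 3.1 and 4.1 do not apply.
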